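# Sparse Conditional Interactions with an Unknown Assignment Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The binary expansion group intersection network (BEGIN) expresses conditional independence through a cross block of interaction covariances. The optimal sample order for testing this block has been established when the assignment law is known, the conditioning bits are independent and fair, and the alternative is exactly sparse. We remove these three assumptions. Suppose the conditional covariance has size $\rho$ and is approximately $h$-sparse among $M$ interactions, and the unknown assignment law is $s$-sparse among $L$ interactions. For weak signals, the optimal order is $h\log M/\rho^2+s\log L/\rho$, including for dependent bits that satisfy a compatibility condition. For unrestricted assignment laws, we prove an exact two-sided comparison with an experiment that reports one sign per matched pair. For $d$ fair bits and complete dictionaries, we determine the cost of the unknown law at every sparsity $s$. It saturates at $s\asymp\sqrt{2^dhd}$, so the complexities of the nuisance and of the alternative interact.

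## 1 Introduction

Two signs $A,C$ are conditionally independent given a binary vector $\boldsymbol B$ exactly when their conditional covariance vanishes. BEGIN records this covariance in the cross block of a generalized Schur complement (Zhou & Zhang, 2026; Anonymous, 2026, Theorem 3.2). The corresponding statistical question is how many observations reveal a nonzero block.

Theorem 4.1 of Anonymous (2026) answers this question in one setting. Suppose the conditional covariance has root mean square at least $\rho$ and uses $h$ of $M$ candidate interactions. Their Max BEGIN test then attains the optimal order $h\log M/\rho^2$ for $h\le M^{1/2-\varepsilon}$ and $\rho\sqrt h\le1$. The result requires a known law of $A$ given $\boldsymbol B$, independent fair conditioning bits, and exact sparsity. Their discussion leaves all three extensions open.

We give these extensions with matching lower bounds. Section 3 supplies a finite-sample counterpart of the BEGIN characterization: when the margins are unrestricted, inference about the cross block reduces to matched pairs. Section 4 obtains the following orders, where $\kappa=h\log(1+\sqrt M/h)$. Every row allows approximately sparse alternatives, and the theorems state the parameter ranges.

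| Assignment law | Conditioning bits | Optimal sample order | Result |
|---|---|---|---|
| $s$-sparse | dependent, compatible | $h\log M/\rho^2+s\log L/\rho$ | Theorem 4.1 |
| known | fair | $\kappa/\rho^2$, for all $h$ | Theorem 4.3 |
| unrestricted | fair | $\kappa/\rho^2+\sqrt{2^d\kappa}/\rho$, for all $h$ | Theorem 4.3 |
| $s$-sparse, $M=L=2^d$ | fair | $hd/\rho^2+(s/\rho)\log(1+\sqrt{2^dhd}/s)$, for all $s$ | Theorem 4.4 |

## 2 Related work

The quantity $\kappa$ is the Gaussian sparse detection rate (Baraud, 2002; Carpentier et al., 2018), and Verzelen (2012) treats worst-case designs. For one regression coefficient, a sparse nuisance leads to the rate $n^{-1/2}+s\log L/n$ (Cai & Guo, 2017); see Bradic et al. (2019) for approximate sparsity. We borrow balancing weights from Javanmard & Montanari (2014) and Athey et al. (2018), and correlated nuisance perturbations from Robins et al. (2009). The additional difficulty here is that the direction of the alternative is one of exponentially many. A search that shifts a sparsity threshold also occurs in change point detection (Liu et al., 2021).

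Canonne et al. (2018) determine the sample complexity for binary endpoints under total variation separation, without sparsity. Their lower bound matches three moments within each conditioning state. Our comparison simulates samples of every size, using the Bernstein polynomial form of a Bernoulli factory (Keane & O'Brien, 1994; Goyal & Sigman, 2012). Pairing is a familiar way to construct tests; see, for example, Hore et al. (2025). The new part of Theorem 3.1 is the converse.

## 3 Conditional independence through matched pairs

**Notation.** We observe $n$ independent copies of $(A,\boldsymbol B,C)$, with $A,C\in\{\pm1\}$ and $\boldsymbol B\in\{\pm1\}^d$. Put $N=2^d$. For a label $\Lambda\in\{0,1\}^d$, let $B_\Lambda=\prod_jB_j^{\Lambda_j}$. Labels are added modulo two, written $\oplus$. Let $p$ be the pmf of $\boldsymbol B$, and define
$$m_A=\mathbf E[A\mid\boldsymbol B],\qquad m_C=\mathbf E[C\mid\boldsymbol B],\qquad \mathfrak c=\operatorname{Cov}(A,C\mid\boldsymbol B).$$
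The function $m_A$ specifies the *assignment law*. We write $\langle f,g\rangle=\mathbf E[fg]$ and $\langle x,y\rangle_n=n^{-1}\sum_ix_iy_i$, with norms $\|\cdot\|$ and $\|\cdot\|_n$. We call the bits *fair* when $p$ is uniform, and then put $\widehat f(\Lambda)=\langle f,B_\Lambda\rangle$. Procedures may be randomized.

The entries of the BEGIN cross block are $\mathbf E[B_\Lambda\mathfrak c]$ (Anonymous, 2026, Proposition 3.3). Given $p$, the block and the restriction of $\mathfrak c$ to the support determine each other.

Let $n_b$ count the observations in state $b$. The *paired experiment with gain* $a$ reports $\boldsymbol B_1,\dots,\boldsymbol B_n$ and, for each $b$, a further $\lfloor n_b/2\rfloor$ conditionally independent signs with mean $a\,\mathfrak c(b)$.

**Theorem 3.1 (Matched pairs).**

*(a) A fixed randomized map turns $n$ observations from any joint pmf into the paired experiment with gain $1/2$.*

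*(b) For every $\mathfrak c$ with $|\mathfrak c|\le1/4$, there is a prior on conditional laws of $(A,C)$ given $\boldsymbol B$, all having conditional covariance $\mathfrak c$, with the following property. A randomized map that depends on neither $p$ nor $\mathfrak c$ turns the paired experiment with gain $4$ into $n$ observations from one law drawn from this prior.*

Fix any class of pairs $(p,\mathfrak c)$ with $|\mathfrak c|\le1/4$, and any loss that depends on the law only through this pair. Composing procedures with the two maps shows that the minimax risk $R_n$ under unrestricted margins satisfies
$$R_n^{\rm pair}(4)\le R_n\le R_n^{\rm pair}(1/2).$$
The sample size is the same in all three terms. Dependent bits, unknown $p$, and structural zeros are allowed. Appendix A gives the proof.

## 4 Testing with an unknown assignment law

Fix dictionaries $\mathcal T$ and $\mathcal D$ of $M\ge2$ and $L\ge2$ labels. Fix $\gamma\in(0,1]$ and $\alpha,\delta>0$ with $\alpha+\delta<1$. The null hypothesis is $A\perp\!\!\!\perp C\mid\boldsymbol B$. For $1\le h\le M$ and $0<\rho\le1$, the alternative is
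$$\|\mathfrak c\|\ge\rho,\qquad \langle f,\mathfrak c\rangle\ge\gamma\|\mathfrak c\|\tag{4.1}$$
for some unit-norm combination $f$ of at most $h$ interactions from $\mathcal T$. Exact sparsity is the case $\gamma=1$. No condition is placed on $m_C$.

Within a given model, $n^*$ is the least sample size that permits level $\alpha$ and power $1-\delta$ uniformly. Constants $K$ and $c_0$ depend only on $\alpha,\delta,\gamma$ and may change between occurrences. All our lower bounds use exactly sparse alternatives.

### 4.1 Sparse laws and dependent bits

Let $\Omega$ be a known set containing the support of $\boldsymbol B$, and let $m_0$ be a known baseline. We assume that $m_A$ belongs to
$$\mathcal G_s=\Big\{g=m_0+\sum_{\Lambda\in\mathcal D}\theta_\Lambda B_\Lambda:\ \|\theta\|_0\le s,\ |g|\le1\text{ on }\Omega\Big\}.$$
A known law is the case $s=0$. For $\phi\in[0,1]$, we call $p$ *$\phi$-compatible* if
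$$\phi\|\theta\|_1^2\le2s\Big\|\sum_{\Lambda\in\mathcal D}\theta_\Lambda B_\Lambda\Big\|^2\quad\text{whenever }\|\theta\|_0\le2s.\tag{4.2}$$
This holds when the $2s$-sparse eigenvalues of the Gram matrix are at least $\phi$. Fair bits have $\phi=1$, and every law is $0$-compatible.

Put $\beta=\min(\alpha,\delta)/10$, $\zeta=\gamma\beta/8$, and
$$\lambda^2=\frac{2\log(2L/\beta)}n,\qquad t_1^2=12s\lambda^2,\qquad t_2^2=\frac{2h\log(3M/\zeta)+2\log(1/\beta)}n.$$
The *balanced test* has four steps.

1. Flip each $C_i$ independently with probability $1/4$, obtaining $\widetilde C_i$.
2. For each set of $h$ interactions from $\mathcal T$, choose a $\zeta$-net of the $\|\cdot\|_n$-unit sphere of their span. Use at most $(3/\zeta)^h$ points, chosen from the $\boldsymbol B_i$ alone. Let $\mathcal N$ be the union of these nets.
3. For $f\in\mathcal N$, let $w_f$ be the Euclidean projection of $(f(\boldsymbol B_i)\widetilde C_i)_{i\le n}$ onto
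$$\mathcal K=\{w\in\mathbb R^n:|\langle w,B_\Lambda\rangle_n|\le\lambda/\zeta\text{ for all }\Lambda\in\mathcal D\}.$$
4. Accept if and only if some $g\in\mathcal G_s$ satisfies
$$\max_\Pi\|\Pi(A-g)\|_n\le t_1,\qquad\max_{f\in\mathcal N}\langle w_f,A-g\rangle_n\le t_2.\tag{4.3}$$
Here $\Pi$ ranges over the orthogonal projections onto spans of at most $2s$ interactions from $\mathcal D$.

The test does not use $p$, $\phi$, or $\rho$.

**Theorem 4.1 (Optimal order with an estimated law).**

*(a) The balanced test has level at most $\alpha$ for every $n$ and every conditioning law. If $p$ is $\phi$-compatible, its power against (4.1) is at least $1-\delta$ whenever*
$$n\ge K\left[\frac{h\log M}{\rho^2}+s\log L\,\min\Big\{\frac1{\phi\rho},\frac1{\rho^2}\Big\}\right].\tag{4.4}$$

*(b) Let $m_0=0$ and $\Omega=\{\pm1\}^d$, and fix $\phi>0$ and $\varepsilon\in(0,1/2)$. Suppose $h\le M^{1/2-\varepsilon}$, $s\le L^{1/2-\varepsilon}$, and $\rho\le c_0/(d\log L)$. Over the $\phi$-compatible laws,*
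$$n^*\asymp\frac{h\log M}{\rho^2}+\frac{s\log L}\rho,$$
*with constants that also depend on $\phi,\varepsilon$. The lower bound holds for fair bits. When $s=0$, it suffices that $\rho^2h\le1$ or $\rho^2d\le c_0$.*

The case $s=0$ contains the sample order of Anonymous (2026). Estimating the law leaves that order unchanged as long as $s\log L\lesssim h\log M/\rho$. The proof balances each candidate direction as a whole, so estimation errors do not accumulate over its $h$ coordinates. Some condition on the dependence is needed for the factor $1/\rho$.

**Proposition 4.2 (Arbitrary dependence).** *Let both dictionaries consist of the $d$ individual bits. Let $m_0=0$, $2\le h,s\le d^{1/2-\varepsilon}$, and $\rho\le1/4$. There is a conditioning law, with $\Omega$ its support, for which $n^*\ge c_0\varepsilon(h+s)\log d/\rho^2$.*

This matches (4.4) at $\phi=0$. Appendices B and C prove both results.

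### 4.2 Unrestricted laws

**Theorem 4.3 (Every sparsity of the alternative).** *Let the bits be fair, $1\le h\le M$, and $\rho^2\min(h,d)\le c_0$. With $\kappa=h\log(1+\sqrt M/h)$,*
$$n^*\asymp\frac\kappa{\rho^2}\quad\text{if }m_A=0\text{ is known},\qquad n^*\asymp\frac\kappa{\rho^2}+\frac{\sqrt{N\kappa}}\rho\quad\text{if }m_A\text{ is unrestricted}.$$
*The upper bounds hold for every $\rho\le1$, and the first holds for every known $m_A$.*

The expected number of matched pairs has order $\min(n,n^2/N)$. Theorem 3.1 shows that this number takes the place of the sample size. Appendix D gives the details.

### 4.3 From a known law to an unrestricted law

**Theorem 4.4 (Every sparsity of the law).** *Let the bits be fair, let $m_0=0$, and let both dictionaries contain all $N$ labels. Suppose $h\le N^{1/10}$ and $\rho\le1/(hd^4)$. For every $0\le s\le N$,*
$$n^*\asymp\frac{hd}{\rho^2}+\frac s\rho\log\left(1+\frac{\sqrt{Nhd}}s\right),$$
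*where the second term is zero at $s=0$.*

The cost of detecting a sparse function stops growing at $s\asymp\sqrt N$. Here the cost continues to grow until $s\asymp\sqrt{Nhd}$. In the intervening range the assignment law can be detected, and our lower bound compares two mixtures. We pass between them one interaction at a time and control each step through two independent posterior draws. Appendix E proves both bounds.

### 4.4 Examples

1. *Nearly equal bits.* Let $m_A=m_C=0$, $\mathbf P(B_1\ne B_2)=\rho^2$, and $\mathfrak c=(B_1-B_2)/2$, with dictionary $\{B_1,B_2\}$. The two scanned entries are $\pm\rho^2$. The Max BEGIN threshold falls below their magnitude only when $n\gtrsim\rho^{-4}$. The balanced test needs $O(\rho^{-2})$ observations.

2. *Three regimes.* Take $h\asymp N^{0.1}$, $\rho=N^{-0.2}$, and $s\asymp N^\sigma$ in Theorem 4.4. The order is $dN^{0.5}$ for $\sigma\le0.3$, then $dN^{\sigma+0.2}$ for $0.3<\sigma<0.55$, and finally $\sqrt d\,N^{0.75}$.

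## 5 Discussion

The optimal order for sparse conditional interactions extends to estimated laws, dependent bits, and approximate sparsity. Three limitations remain. First, the tests for Theorems 4.1 and 4.4 search over supports, and we do not claim polynomial running time. Second, the lower bounds for fair bits concern weak signals. Third, the full interpolation is proved only for complete dictionaries and $h\le N^{1/10}$. We do not know whether these parameter ranges are the largest possible.

## Appendix

## A Proof of Theorem 3.1

**Part (a).** Form $\lfloor n_b/2\rfloor$ disjoint pairs in state $b$. For each pair, $(A-A')(C-C')/4$ lies in $\{0,\pm1\}$ and has mean $\mathfrak c(b)/2$. Replace each zero by a fair sign.

**Lemma A.1.** *Let $y\in[0,1]$. Consider $k$ signs that, given a hidden fair sign $\sigma$, are independent with mean $\sigma\sqrt y$. They can be simulated from $q=\lfloor k/2\rfloor$ independent Bernoulli$(y)$ variables without knowing $y$.*

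*Proof.* A string $x$ whose minority sign occurs $j\le q$ times has probability
$$P_y(x)=2^{-k}(1-y)^j\sum_{i=0}^{q-j}\binom{k-2j}{2i}y^i.$$
Multiply term $i$ by $\{y+(1-y)\}^{q-i-j}$ and expand. This gives
$$P_y(x)=\sum_{m=0}^qa_m(x)\binom qmy^m(1-y)^{q-m},\qquad a_m(x)\ge0.$$
Summing over $x$ and using linear independence of the Bernstein polynomials gives $\sum_xa_m(x)=1$. After $m$ successes, output $x$ with probability $a_m(x)$. □

**Part (b).** In state $b$, put $y_t=1/2-2t\,\mathfrak c(b)\in[0,1]$ for $t=\pm1$. Draw fair signs $\sigma_+,\sigma_-$, independently of each other and across states. Let $AC$ be fair, and give $A$ conditional mean $\sigma_t\sqrt{y_t}$ when $AC=t$. Then
$$m_A=\frac{\sigma_+\sqrt{y_+}+\sigma_-\sqrt{y_-}}2,\qquad m_C=\frac{\sigma_+\sqrt{y_+}-\sigma_-\sqrt{y_-}}2.$$
For every draw, the conditional covariance is $-m_Am_C=(y_--y_+)/4=\mathfrak c(b)$.

To simulate the sample, draw the products $A_iC_i$ as fair signs. They split state $b$ into groups of sizes $k_+$ and $k_-$. If a sign $Y$ has mean $4\mathfrak c(b)$, then $(1-tY)/2$ is Bernoulli$(y_t)$. Lemma A.1 therefore generates the $A_i$ in both groups from $\lfloor k_+/2\rfloor+\lfloor k_-/2\rfloor\le\lfloor n_b/2\rfloor$ reported signs. □

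## B Proof of Theorem 4.1(a)

We use Hoeffding's inequality in the following form. If the $e_i$ are independent and centered, with ranges of length at most $2y_i$, then
$$\mathbf P(\langle v,e\rangle_n>t)\le\exp\{-nt^2/(2\|vy\|_n^2)\}.\tag{B.1}$$
Since $\mathcal K$ is convex and contains zero, $\|w_f\|_n\le1$. Put $e=A-m_A$.

**Level.** Given the $\boldsymbol B_i$, the $e_i$ are independent and centered under any law. For $s\ge1$, there are at most $L^{2s}$ nonzero projections in (4.3). The unit sphere of each range has a $1/2$-net with at most $5^{2s}$ points. Hence
$$\mathbf P\big(\max_\Pi\|\Pi e\|_n>t_1\big)\le(5L)^{2s}e^{-nt_1^2/8}\le\beta.\tag{B.2}$$
For $s=0$ the event is empty.

Under the null, the $e_i$ remain centered given all $(\boldsymbol B_i,\widetilde C_i)$, and these variables determine the weights. By (B.1), $\max_f\langle w_f,e\rangle_n>t_2$ has probability at most $|\mathcal N|e^{-nt_2^2/2}\le\beta$. Thus $g=m_A$ satisfies (4.3) with probability at least $1-2\beta\ge1-\alpha$.

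**A direction with signal.** Let $f_*$ satisfy (4.1), and put $\sigma=\gamma\sqrt\beta\,\|\mathfrak c\|$. By Markov's and Chebyshev's inequalities, each of
$$\|f_*\|_n\le\beta^{-1/2},\qquad\|\mathfrak c\|_n\le\beta^{-1/2}\|\mathfrak c\|,\qquad\langle f_*,\mathfrak c\rangle_n\ge\gamma\|\mathfrak c\|/2$$
fails with probability at most $\beta$. The last bound uses $\operatorname{Var}(f_*\mathfrak c)\le1$ and (4.4). On these events $\zeta\|\mathfrak c\|_n\le\sigma/8$. A net point $f$ within $\zeta$ of $f_*/\|f_*\|_n$ therefore satisfies $\langle f,\mathfrak c\rangle_n\ge3\sigma/8$. It depends only on the $\boldsymbol B_i$. Write $x=f\widetilde C$ and $w=w_f$.

**Balancing retains the signal.** Put $\mu=m_C/2$, the conditional mean of $\widetilde C$. Since $\widetilde C$ is binary,
$$u:=\mathbf E[e\mid\boldsymbol B,\widetilde C]=\frac{\mathfrak c\,(\widetilde C-\mu)}{2(1-\mu^2)}.$$
Given $\boldsymbol B$, the variable $u$ is centered with range at most $2|\mathfrak c|$. The variable $\widetilde Cu$ has conditional mean $\mathfrak c/2$ and range at most $2$. Given $(\boldsymbol B,\widetilde C)$, the variable $e-u$ is centered with range at most $2$. By (B.1), each of
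$$\langle x,u\rangle_n\ge\tfrac12\langle f,\mathfrak c\rangle_n-t_2,\qquad\max_{\Lambda\in\mathcal D}|\langle u,B_\Lambda\rangle_n|\le\lambda\|\mathfrak c\|_n,\qquad\langle w,e-u\rangle_n\ge-t_2$$
fails with probability at most $\beta$.

The second inequality says that $v=u/(\zeta\|\mathfrak c\|_n)$ belongs to $\mathcal K$. The defining inequality of a convex projection gives
$$\langle x-w,v\rangle_n\le\langle x-w,w\rangle_n\le\|w\|_n-\|w\|_n^2\le1/4.$$
Thus $\langle x-w,u\rangle_n\le\sigma/32$, and
$$\langle w,e\rangle_n\ge3\sigma/16-\sigma/32-2t_2\ge\sigma/8-2t_2.\tag{B.3}$$

**The estimation error.** Suppose $g\in\mathcal G_s$ satisfies the first condition in (4.3). Write $\Delta=g-m_A=\sum\theta_\Lambda B_\Lambda$, with $\|\theta\|_0\le2s$ and $|\Delta|\le2$ on $\Omega$. Outside the event in (B.2), $\|\Delta\|_n\le2t_1$. Hence
$$|\langle w,\Delta\rangle_n|\le\min\{2t_1,\lambda\|\theta\|_1/\zeta\}.\tag{B.4}$$

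For $s\ge1$ and $\phi>0$, put $D=64s\lambda/(\beta\phi)$. Let $\mathcal H$ contain the $2s$-sparse combinations that are bounded by $2$ on $\Omega$ and have $\|\theta\|_1=D$. The square function is $4$-Lipschitz on $[-2,2]$. Symmetrization and contraction (Ledoux & Talagrand, 1991, Theorem 4.12), with independent fair signs $\xi_i$, give
$$\mathbf E\sup_{v\in\mathcal H}\big|\|v\|^2-\|v\|_n^2\big|\le16D\,\mathbf E\max_{\Lambda\in\mathcal D}|\langle\xi,B_\Lambda\rangle_n|\le16D\lambda.$$
With probability at least $1-\beta$, the supremum is at most $16D\lambda/\beta$. If $\|\theta\|_1>D$, scale $\Delta$ down into $\mathcal H$. Condition (4.2) then gives
$$32D\lambda/\beta=\phi D^2/(2s)\le48s\lambda^2+16D\lambda/\beta,$$
which contradicts the definition of $D$. Therefore $\|\theta\|_1\le D$.

We have excluded eight events, each of probability at most $\beta$. Outside them, every $g$ that satisfies the first condition in (4.3) has
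$$\langle w,A-g\rangle_n\ge\frac{\gamma\sqrt\beta\,\rho}8-2t_2-\min\Big\{2t_1,\frac{64s\lambda^2}{\zeta\beta\phi}\Big\}.$$
Under (4.4) this exceeds $t_2$, so the test rejects. □

## C Lower bounds from random sums

Let $Q$ make $A,C$ independent fair signs, independent of $\boldsymbol B$. Suppose a prior draws a density $1+\psi$ relative to $Q$. For independent draws $\psi,\psi'$, the mixture of $n$-observation laws satisfies
$$1+\chi^2=\mathbf E(1+\langle\psi,\psi'\rangle)^n\le\mathbf Ee^{n\langle\psi,\psi'\rangle},\tag{C.1}$$
with inner products under $Q$. Its total variation distance from $Q^{\otimes n}$ is at most $\sqrt{\chi^2}/2$. A successful test requires distance at least $1-\alpha-\delta$. Conditioning the prior on an event of probability $1-\eta$ restricts the expectation to that event and multiplies it by $(1-\eta)^{-2}$. We also use Bernoulli's inequality in the form
$$(\cosh z-1)/y\le a\qquad\text{if }0\le z\le a\log(1+y),\quad 0<a\le1.\tag{C.2}$$

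A *random $k$-sum* is $g=k^{-1/2}\sum_{j\le k}\xi_jB_{\Lambda_j}$, with independent fair signs and labels drawn uniformly without replacement.

**Lemma C.1.** *Let the bits be fair. Let $g,g'$ be independent random $k$-sums from $L$ labels, and let $v$ be a fixed function.*

*(a) $\mathbf P(\|g\|_\infty^2>2y)\le2Ne^{-y}$.*

*(b) $\mathbf Ee^{\langle v,g\rangle}\le\exp\big[(k/L)\sum_\Lambda\{\cosh(\widehat v(\Lambda)/\sqrt k)-1\}\big]$.*

*(c) If $k-1\le L/2$ and $\|v\|_\infty\le k/16$, then $\mathbf Ee^{\langle v,g^2-1\rangle}$ and $\mathbf Ee^{\langle v,gg'\rangle}$ are at most $\exp(128\|v\|^2/L)$.*

*Proof.* Part (a) is Hoeffding's inequality with a union bound over states. For (b), average over the signs. Maclaurin's inequality bounds the average product of the $k$ hyperbolic cosines by the $k$th power of their mean.

For (c), write $\langle v,g^2-1\rangle=\xi^\top U\xi$, where $U$ has zero diagonal and $U_{ij}=\widehat v(\Lambda_i\oplus\Lambda_j)/k$ otherwise. This matrix is a compression of multiplication by $(v-\mathbf Ev)/k$. Its singular values $\sigma_i$ are therefore at most $1/8$.

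Decoupling gives $\mathbf Ee^{\xi^\top U\xi}\le\mathbf Ee^{4\xi^\top U\xi'}$ (Vershynin, 2018, Theorem 6.1.1). Replacing both sign vectors by standard Gaussian vectors can only increase this expectation. Given the labels, it is at most
$$\prod_i(1-16\sigma_i^2)^{-1/2}\le e^{16\|U\|_F^2}=e^{\sum_jY_j},\qquad Y_j=\frac{32}{k^2}\sum_{i<j}\widehat v(\Lambda_i\oplus\Lambda_j)^2.$$
Parseval's identity gives $Y_j\le1$ and $\mathbf E[Y_j\mid\Lambda_1,\dots,\Lambda_{j-1}]\le64\|v\|^2/(kL)$. Applying $e^Y\le1+2Y$ successively proves the first bound.

For $gg'$, take $U_{ij}=\widehat v(\Lambda_i\oplus\Lambda'_j)/k$. No decoupling is needed. The same argument applies to $Y_j=\sum_iU_{ij}^2$, conditionally on the labels of $g$. □

Part (b) and (C.2) imply
$$\mathbf Ee^{t\langle g,g'\rangle}\le e^a\qquad\text{for }0\le t\le ak\log(1+L/k^2).\tag{C.3}$$

The next lemma is the standard sparse mixture bound, as in Appendix L of Anonymous (2026), with an added truncation.

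**Lemma C.2.** *Observe $m$ copies of $(\boldsymbol B,Y)$, with fair bits and a sign $Y$. Test $\mathbf E[Y\mid\boldsymbol B]=0$ against means that are $h$-sparse in $\mathcal T$ and have norm $r$. If $r^2h\le1$ or $r^2d\le c_0$, any fixed total error below one requires $m\ge c_0h\log(1+\sqrt M/h)/r^2$, with $c_0$ depending on that error.*

*Proof.* Put $k=\min(h,\lfloor\sqrt M\rfloor)$ and $\psi=rgY$, for a random $k$-sum $g$. The bound $|rg|\le1$ always holds if $r^2h\le1$. If $r^2d\le c_0$, it holds with probability at least $1-\eta$ by Lemma C.1(a), and we condition on it. By (C.3), $1+\chi^2\le(1-\eta)^{-2}e^a$ whenever $mr^2\le ak\log(1+M/k^2)$. Choose $a,\eta$ small, and note that $k\log(1+M/k^2)\asymp h\log(1+\sqrt M/h)$. □

**Proof of Theorem 4.1(b).** Part (a) gives the upper bound. Lemma C.2, applied to densities $1+\rho gAC$ with $Y=AC$, gives the first term of the lower bound.

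For the second term, let $s\ge1$ and fix $\Gamma\in\mathcal T$. Draw a random $s$-sum from $\mathcal D$, conditioned on $\|g\|_\infty^2\le Kd$. This event has probability at least $1-\eta$ for large $K$. Put
$$\psi=\sqrt\rho\,g(A-CB_\Gamma)+\rho(1-g^2)ACB_\Gamma.$$
For small $c_0$, $1+\psi$ is a density. It has $m_A=\sqrt\rho\,g$, $m_C=-\sqrt\rho\,gB_\Gamma$, and $\mathfrak c=\rho B_\Gamma$. Moreover,
$$\langle\psi,\psi'\rangle=2\rho\langle g,g'\rangle+\rho^2\langle g^2-1,g'^2-1\rangle.$$

Suppose $4n\rho\le as\log(1+L/s^2)$, with $a\le1/16$. Then $v=2n\rho^2(g^2-1)$ satisfies $\|v\|_\infty\le asK\rho d\log L\le as$. Cauchy–Schwarz, (C.3), and Lemma C.1(c) give
$$1+\chi^2\le(1-\eta)^{-2}\exp(a/2+64a^2s^2/L).$$
This is arbitrarily close to one for small $a,\eta$. Finally, $\log(1+L/s^2)\ge2\varepsilon\log L$. □

**Proof of Proposition 4.2.** Put $k=\lfloor\max(h,s)/2\rfloor$ and $q=\lfloor(d-2)/(2k)\rfloor\ge d/(8k)$. Let $J$ take each value in $\{1,\dots,k\}$ with probability $16\rho^2/k$, and the value $0$ otherwise. Let $Z_1,\dots,Z_q$ be fair signs, independent of each other and of $J$.

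The $kq+1$ variables $\mathbf 1\{J\ne0\}$ and $\mathbf 1\{J=j\}Z_i$ take values in $\{0,\pm1\}$. Represent each as half the difference of two bits, and set the remaining bits to one. This defines $\boldsymbol B$.

Draw $g=\sum_j\xi_j\mathbf 1\{J=j\}Z_{i_j}$, with independent uniform indices and fair signs. It is $2k$-sparse, and $g^2=\mathbf 1\{J\ne0\}$ is $2$-sparse. If $h\ge s$, take $\psi=gAC/4$, so $m_A=0$ and $\mathfrak c=g/4$. Otherwise take $\psi=g(A-C)/2$, so $m_A=g/2$ and $\mathfrak c=g^2/4$. In both cases $\|\mathfrak c\|=\rho$, and (C.1) is at most
$$\exp\big[(k/q)\{\cosh(8n\rho^2/k)-1\}\big].$$
Apply (C.2) with $y=q/k\ge d^{2\varepsilon}/2$. □

## D Proof of Theorem 4.3

**Lower bounds.** Lemma C.2 covers the known law. Suppose a test succeeds with $n$ observations and unrestricted margins. Theorem 3.1(b) gives a test with the same errors in the paired experiment with gain $4$, for alternatives with $|\mathfrak c|\le1/4$.

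Put $\eta=(1-\alpha-\delta)/8$. A Poisson sample of mean $Kn$ has at least $n$ observations with probability at least $1-\eta$. Its state counts are independent Poisson variables with mean $\tau=Kn/N$.

Each $\lfloor n_b/2\rfloor$ is stochastically smaller than a Poisson variable with mean $\nu=\min(\tau,\tau^2)$. This is immediate for $\tau\ge1$. For $\tau\le1$ and $j\ge1$,
$$\mathbf P(n_b\ge2j)=\int_0^\tau\frac{x^{2j-1}e^{-x}}{(2j-1)!}\,dx\le\int_0^\tau\frac{2x^{2j-1}e^{-x^2}}{(j-1)!}\,dx=\mathbf P\{\operatorname{Poisson}(\tau^2)\ge j\}.$$

The resulting coupling does not depend on $\mathfrak c$. We can therefore simulate the paired experiment from Poisson$(N\nu)$ copies of $(\boldsymbol B,Y)$ with $\mathbf E[Y\mid\boldsymbol B]=4\mathfrak c$. By Markov's inequality, $\lfloor N\nu/\eta\rfloor$ copies suffice with probability at least $1-\eta$. The total testing error is at most $\alpha+\delta+4\eta<1$. Lemma C.2 with $r=4\rho$ gives $\min(n,n^2/N)\gtrsim\kappa/\rho^2$, which is the claimed bound.

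**Coefficient estimates.** We construct three independent, identically distributed, unbiased estimates $Z^{(1)},Z^{(2)},Z^{(3)}$ of $(\widehat{\mathfrak c}(\Gamma))_{\Gamma\in\mathcal T}$ such that
$$\operatorname{Cov}(Z)\preceq\frac4mI,\qquad\mathbf P(|Z_\Gamma-\widehat{\mathfrak c}(\Gamma)|\ge x)\le2e^{-mx^2/11}\quad(0<x\le1).\tag{D.1}$$
For a known law, average $(A-m_A)CB_\Gamma$ over $m=\lfloor n/3\rfloor$ observations.

For an unrestricted law, form each estimate from $R=\lceil n/(6N)\rceil$ independent Poisson batches with mean $\tau=n/(6RN)\le1$ per state. The three estimates require more than $n$ observations with probability at most $2/n$, and we accept in that case. Let $S_{jb}$ equal $(A-A')(C-C')/4$ for the first pair in batch $j$ and state $b$, and zero if there is no pair. A pair occurs with probability $\pi\ge\tau^2/6$. Put
$$m=RN\pi\gtrsim\min(n,n^2/N),\qquad Z_\Gamma=\frac2m\sum_{j,b}b_\Gamma S_{jb}.$$
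The $S_{jb}$ are independent and bounded by one, with mean $\pi\mathfrak c(b)/2$ and variance at most $\pi$. Parseval's identity and Bernstein's inequality give (D.1).

**The test.** Put $r=\gamma\rho$ and $y=r/\sqrt{2h}$, and suppose $m\ge K_1\kappa/r^2$. Under (4.1), some $h$ coefficients have squared sum at least $r^2$. Those among them with magnitude at least $y$ contribute at least $r^2/2$.

If $h>\sqrt M$, take $J=\mathcal T$. Otherwise take $J=\{\Gamma:|Z^{(1)}_\Gamma|\ge y/2\}$. Put $\mu=\sum_{\Gamma\in J}\widehat{\mathfrak c}(\Gamma)^2$, which is zero under the null.

When $h\le\sqrt M$, a coordinate errs by at least $y/4$ with probability at most
$$2(1+\sqrt M/h)^{-K_1/352}\le\eta h^2/M,$$
for any prescribed $\eta$ and large $K_1$. By Markov's inequality, two statements hold with probability at least $1-3\eta$. The set $J$ contains at most $h^2$ coefficients of magnitude at most $y/4$, and $\mu\ge r^2/4$ under the alternative. In particular, $|J|\le h^2+32h\mu/r^2$.

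Since $\min(h,\sqrt M)\le\kappa/\log2$, both choices of $J$ satisfy $|J|\le K(\kappa^2+\kappa\mu/r^2)$. Given $J$, the statistic $T=\sum_{\Gamma\in J}Z^{(2)}_\Gamma Z^{(3)}_\Gamma$ has mean $\mu$ and variance at most
$$8\mu/m+16|J|/m^2\le K(\mu r^2+r^4)/K_1.$$
Reject when $T>r^2/8$. Chebyshev's inequality gives the required errors for small $\eta$ and large $K_1$. □

## E Proof of Theorem 4.4

In this appendix, put $\kappa=hd$ and $\ell=\log(1+N\kappa/s^2)$. For $1\le s\le\sqrt{N\kappa}$, the claimed order is equivalent to $\kappa/\rho^2+s\ell/\rho$. For larger $s$, it is equivalent to $\kappa/\rho^2+\sqrt{N\kappa}/\rho$.

### E.1 Upper bound

Theorem 4.3 covers $s>\sqrt{N\kappa}$. Theorem 4.1(a) covers $s<h\kappa^2$, since then $s=0$ or $\ell\asymp d$. Assume $h\kappa^2\le s\le\sqrt{N\kappa}$. We use three samples, each of size $n\ge K_1(\kappa/\rho^2+s\ell/\rho)\ge s$.

Take a $\gamma/2$-net of the unit-norm $h$-sparse functions, with at most $(6N/\gamma)^h$ elements. Under the alternative, some net element has $\langle f,\mathfrak c\rangle\ge\gamma\rho/2$. Under the null, all these values vanish. It therefore suffices to estimate each $\langle f,\mathfrak c\rangle$ with error
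$$K\big(\sqrt{\kappa/n}+s\ell/n\big)\tag{E.1}$$
and failure probability $O(e^{-x})$, where $x$ is a sufficiently large constant multiple of $\kappa$.

**Concentration.** We use Talagrand's inequality (Bousquet, 2002). Let $Z$ be the largest absolute deviation of an empirical mean over functions bounded by $b$ with second moments at most $\sigma^2$. With probability at least $1-e^{-x}$,
$$Z\le2\mathbf EZ+K(\sigma\sqrt{x/n}+bx/n).\tag{E.2}$$

Fix $f$, so $|f|\le\sqrt h$. Let $\theta$ and $\mu$ be the coefficient vectors of $m_A$ and $fm_C$. Both have Euclidean norm at most one, and $\langle f,\mathfrak c\rangle=\mathbf E[fAC]-\theta^\top\mu$. Let $X_\Lambda$ and $Y_\Lambda$ be the means of $AB_\Lambda$ and $fCB_\Lambda$ in the first sample. Let $Y'$ be the copy of $Y$ from the second sample.

For $s\le k\le N$ and fixed $I$ with $|I|\le k$, each of the following holds with probability at least $1-e^{-x}$:
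$$\|(Y-\mu)_I\|_2\le K\sqrt{k/n},\qquad\max_{|I|=k}\|(Y-\mu)_I\|_2\le K\sqrt{k\log(eN/k)/n}.\tag{E.3}$$
Indeed, (E.2) applies with $\sigma^2=h$ and $b=\sqrt{hk}$. Its last two terms are $O(\sqrt{k/n})$ because $k,n\ge h\kappa^2$. The first squared norm has mean at most $k/n$.

For the second norm, put $D_\Lambda=(Y_\Lambda-\mu_\Lambda)^2$. Bernstein's inequality gives $\mathbf P\{D_\Lambda>K(z/n+hz^2/n^2)\}\le2e^{-z}$. The largest $k$ values have sum at most $ky+\sum_\Lambda(D_\Lambda-y)_+$. Taking $y=K\log(eN/k)/n$ and integrating the tail bounds its mean by $Kk\log(eN/k)/n$. This proves (E.3). The same bounds hold for $X-\theta$ and $Y'-\mu$.

**Selection.** Put $k=\min(N,n+\lceil s^2/\kappa\rceil)$. Let $J$ contain the $k$ largest coordinates of $|X|$ and the $k$ largest of $|Y|$. If $J$ omits a label, then $k\ge n$, and (E.3) gives
$$|X_\Lambda|,|Y_\Lambda|\le k^{-1/2}+K\sqrt{\ell/n}\le K\sqrt{\ell/n}\qquad(\Lambda\notin J).$$
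Apply the first bound in (E.3) to the support $S$ of $\theta$. Both $\theta_{S\setminus J}$ and $\mu_{S\setminus J}$ then have norm at most $K\sqrt{s\ell/n}$. Hence $|\theta^\top\mu-\theta_J^\top\mu_J|\le Ks\ell/n$.

**Estimation.** Condition on the first sample, and put $m_J=\sum_{\Lambda\in J}\theta_\Lambda B_\Lambda$. Then $|fm_J|\le\sqrt{hs}$. Since $h\rho\le1$,
$$\|fm_J\|\le\|fm_A\|+\sqrt h\,\|\theta_{S\setminus J}\|_2\le K.$$
Bernstein's inequality and $s\ge h\kappa^2$ give $|\theta_J^\top(Y'-\mu)_J|\le K(\sqrt{\kappa/n}+s/n)$.

Now condition on two samples. The variable
$$U=fAC-A\sum_{\Lambda\in J}Y'_\Lambda B_\Lambda$$
has mean $\mathbf E[fAC]-\theta_J^\top Y'_J$. By (E.3), its second moment is at most $2+2\|Y'_J\|_2^2\le K(1+k/n)$. On the third sample, the median of $\lceil8x\rceil$ block means has error at most $K\sqrt{x\operatorname{Var}(U)/n}$ with probability at least $1-e^{-x}$ (Lugosi & Mendelson, 2019, Theorem 2). This is at most $K(\sqrt{\kappa/n}+s/n)$. Adding the three errors proves (E.1). □

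### E.2 Lower bound

Lemma C.2 gives the term $\kappa/\rho^2$, which dominates when $d$ is bounded or $s=0$. We may therefore take $d$ large and, by monotonicity, $1\le s\le\sqrt{N\kappa}$. Then $\ell\le d$ and $\max(s,s\ell)\le\sqrt{N\kappa}\le N^{0.56}$. Suppose
$$n\rho\le as\ell$$
for a sufficiently small constant $a$.

**Two mixtures.** Let $g,\tilde g$ be independent random $s$-sums. Let $u=\sum_{j\le h}u_j$, where $u_j=h^{-1/2}\xi_jB_{\Gamma_j}$, with independent fair signs and independent uniform labels. Consider the densities
$$\begin{aligned}&1+\sqrt\rho\,gA-\sqrt\rho\,u\tilde gC-\rho\,ug\tilde g\,AC,\\&1+\sqrt\rho\,gA-\sqrt\rho\,ugC+\rho\,u(1-g^2)AC.\end{aligned}$$
Here and in the intermediate mixtures, we use $Q$ instead if $g^2$ or $\tilde g^2$ exceeds $4d$ somewhere. This event has probability at most $4/N$. Otherwise the densities are positive, because $\rho hd\le d^{-3}$.

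Both laws have $m_A=\sqrt\rho\,g$. The first has $\mathfrak c=0$. The second has $\mathfrak c=\rho u$ and satisfies (4.1) with probability $1-o(1)$. We connect their $n$-observation mixtures by $h+2$ comparisons. Two delete the $AC$ terms, and each of the others replaces $u_j\tilde g$ by $u_jg$.

**Reduction to posterior pairs.** When deleting an $AC$ term, fix all the $u_i$. When replacing term $j$, fix all except $u_j$. Each comparison is then between mixtures of $1+\psi+\varphi_0$ and $1+\psi+\varphi_1$, where
$$\psi=\sqrt\rho\,gA-\sqrt\rho\,(vg+\tilde v\tilde g)C,\qquad|\psi|,|\varphi_i|\le1/2.$$
Here $v$ and $\tilde v$ are sums over disjoint groups of the fixed $u_i$.

Let $\mathcal S$ consist of zero and the pairwise sums of the fixed labels, so $|\mathcal S|\le h^2$. At a cost $O(h^4/N)$ in total variation, assume that these labels are distinct, that their pairwise sums are distinct, and that $v^2,\tilde v^2\le4d$.

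Also condition $\omega=(g,\tilde g)$ on the event $\mathcal E$ that $g^2,\tilde g^2\le4d$ and every translate of $\mathcal S$ contains at most ten labels of each sum. This costs at most
$$\mathbf P(\mathcal E^c)\le4/N+2N(sh^2/N)^{11}=O(1/N).$$
Call the conditioned prior $\pi$.

The density $1+\psi+\varphi_i$ is the average of $1+2\psi$ and $1+2\varphi_i$. The data can thus be simulated from an $n$-sample $W$ of the first density and an $n$-sample of the second. Let $\mathbf E_*$ average over $W$ and two conditionally independent posterior draws $\omega,\omega'$. Conditioning on $W$ and applying Cauchy–Schwarz bounds the total variation distance by
$$4\,\mathrm{TV}^2\le\mathbf E_*[k_{00}-2k_{01}+k_{11}],\qquad k_{ii'}=\mathbf E\big[(1+4\langle\varphi_i,\varphi'_{i'}\rangle)^n\mid\omega,\omega'\big].\tag{E.4}$$
The inner expectation averages over two independent copies of any unfixed $u_j$.

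**From the prior to the posterior.** Let $\overline{\mathbf E}$ refer to two independent draws from the unconditioned prior. Call $X(\omega,\omega')$ *controlled* if $\overline{\mathbf E}[e^X\mathbf 1_{\mathcal E\times\mathcal E}]\le e^\kappa$.

Suppose $\widehat V$ is supported on a translate of $\mathcal S$, with $|\widehat V|\le2$ and $\|V\|\le3$. On $\mathcal E$, each coefficient of $Vg$ is a sum of at most ten terms. Hence $|\widehat{Vg}|\le20/\sqrt s$, and Cauchy–Schwarz gives $\|Vg\|^2\le90$. For $|t|\le s\ell/20$, the numbers $x_\Lambda=t\,\widehat{Vg}(\Lambda)/\sqrt s$ satisfy $|x_\Lambda|\le\ell$ and $\sum x_\Lambda^2\le s\ell^2$. Thus
$$\frac sN\sum_\Lambda(\cosh x_\Lambda-1)\le\frac{s^2}N(\cosh\ell-1)\le\kappa.$$
Lemma C.1(b) shows that
$$t\langle Vg,g'\rangle\text{ is controlled for }|t|\le s\ell/20.\tag{E.5}$$
The same holds with $\tilde g$ in place of $g$, or $\tilde g'$ in place of $g'$.

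Distinct pairwise sums give $\mathbf Ev^4,\mathbf E\tilde v^4\le3$. Therefore $1+v^2$, $v\tilde v$, and $\tilde v^2$ are admissible choices of $V$. The quantity $\langle\psi,\psi'\rangle/\rho$ is a sum of four inner products with these multipliers. By Hölder's inequality, $8n\langle\psi,\psi'\rangle$ is controlled when $32a\le1/20$.

Let $\mathcal L_\omega$ be the likelihood ratio of $W$ relative to $Q^{\otimes n}$, and put $Z=\int\mathcal L_\omega\,d\pi$. For $F(\omega,\omega')\ge0$,
$$\begin{aligned}(\mathbf E_*F)^2&=\big(\mathbf E_Q[Z\,\mathbf E(F\mid W)]\big)^2\le\mathbf E_Q[Z^2\,\mathbf E(F^2\mid W)]\\&=\mathbf E_{\pi\otimes\pi}\big[(1+4\langle\psi,\psi'\rangle)^nF^2\big]\le\big(2e^\kappa\,\mathbf E_{\pi\otimes\pi}F^4\big)^{1/2}.\end{aligned}$$
The last step uses $\mathbf P(\mathcal E)^{-2}\le2$. For controlled $X$, the choice $F=e^{X/4}$ gives $\mathbf E_*e^{X/4}\le(4e^{2\kappa})^{1/4}\le e^\kappa$. Jensen's inequality now yields
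$$\mathbf E_*e^{zX}\le e^{4z\kappa}\quad(0\le z\le1/4),\qquad\mathbf E_*X\le4\kappa.\tag{E.6}$$

**Deleting an $AC$ term.** Here $\varphi_0=0$ and $\varphi_1=\rho uyAC$, with $y=1-g^2$ or $y=-g\tilde g$. We have $|u^2y|\le16d^2$. By Lemma C.1(c) and $s^2/N\le\kappa$, the variable
$$X=\frac s{256d^2}\langle u^2y,y'\rangle$$
is controlled. Also $4n\langle\varphi_1,\varphi_1'\rangle=zX$ with $z\le1024a\rho d^3\le1/4$. Since $\rho d^3\kappa\le1$, (E.4) and (E.6) give
$$4\,\mathrm{TV}^2\le e^{4096a}-1.\tag{E.7}$$

**Replacing one interaction.** Put $g_0=\tilde g$ and $g_1=g$, so $\varphi_i=-\sqrt\rho\,u_jg_iC$. Averaging over the two copies of $u_j$ gives
$$k_{ii'}=\frac1N\sum_\Lambda H(x_\Lambda),\qquad x_\Lambda=\frac{4n\rho}h\langle B_\Lambda g_i,g'_{i'}\rangle,\qquad H(x)=\frac{(1+x/n)^n+(1-x/n)^n}2.$$
The coefficients of $H$ are nonnegative and at most those of $\cosh$. We show that the three posterior means in (E.4) are nearly equal.

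Apply (E.5) with $V=B_\Lambda$, and then (E.6) with $z\le1/(4h)$. For small $a$, this gives $\mathbf E_*e^{\pm1000x_\Lambda}\le e^d$. Define $k^\circ_{ii'}$ by clipping every $x_\Lambda$ to $[-d/100,d/100]$. Then
$$\mathbf E_*|k_{ii'}-k^\circ_{ii'}|\le2e^{d-999d/100}\le1/N.$$
The clipped version of $H$ is Lipschitz with constant $e^{d/100}\le N^{1/60}$.

Changing one signed label changes the vector $(\langle B_\Lambda g_i,g'_{i'}\rangle)_\Lambda$ by at most $2$ in $\ell_1$ norm. Under the unconditioned prior, expose the $2s$ signed labels one at a time. For two values of the next entry, swapping their labels couples the completed lists so that they differ in at most two positions. The martingale differences of $k^\circ_{ii'}$ are therefore bounded by
$$b=\frac{16n\rho\,N^{1/60}}{hN}.$$

Put $\bar k=\overline{\mathbf E}k^\circ_{ii'}$. This value does not depend on $i,i'$, because $g_i$ and $g'_{i'}$ are always independent random $s$-sums under $\overline{\mathbf E}$. The Azuma–Hoeffding bound $\overline{\mathbf E}e^{z(k^\circ_{ii'}-\bar k)}\le e^{sb^2z^2}$ shows that $\pm\sqrt{\kappa/s}\,(k^\circ_{ii'}-\bar k)/b$ is controlled. By (E.6) and $s,n\rho\le\sqrt{N\kappa}$,
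$$|\mathbf E_*k^\circ_{ii'}-\bar k|\le4b\sqrt{s\kappa}\le\frac{64N^{1/60-1/4}\kappa^{5/4}}h\le\frac{64d^{5/4}N^{-1/120}}{h^2}.$$
The last step uses $h\le N^{1/10}$. The constant $\bar k$ cancels in (E.4), so each replacement costs $o(1/h)$ in total variation, uniformly as $d\to\infty$.

**Conclusion.** The $h$ replacements cost $o(1)$ in total, and the exceptional events cost $O(h^5/N)=o(1)$. With (E.7), the two original mixtures are at distance at most $(e^{4096a}-1)^{1/2}+o(1)$. For small $a$ and large $d$, this is below $(1-\alpha-\delta)/2$. The first mixture is supported on the null, and the second gives mass $1-o(1)$ to the alternative. No test can therefore have level $\alpha$ and power $1-\delta$, and $n^*>as\ell/\rho$. □
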